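\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\Sn}{\mathbb{S}_+^n}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fct}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Berger--Wang Formula for Smooth Positive Systems\\ on the Semidefinite Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies switched systems of nonlinear, homogeneous, order-preserving maps on the cone of positive semidefinite matrices. We prove that if the maps have uniformly bounded and uniformly H\"older derivatives on the unit sphere of the cone, then the worst growth rate under arbitrary switching is the supremum of the growth rates under periodic switching. No primitivity or observability is assumed. The result contains the Berger--Wang theorem for matrices, applies to the trace-homogenized Lyapunov and Riccati maps of Wu and Lin, and answers a question of Lins and Peperko for smooth families on this cone. It follows from an almost sure version for stationary ergodic switching, which we prove through the maximal solution of an auxiliary Riccati recursion. We also show that the Perron--Frobenius eigenvalue of Lipschitz order-preserving homogeneous maps on $n\times n$ semidefinite matrices is H\"older continuous with the optimal exponent $1/(2n-1)$.
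\end{abstract}

\section{Introduction}

Lyapunov and Riccati recursions act on the cone of positive semidefinite matrices and preserve its order. Wu and Lin \cite{WuLin} recently used this to treat both by Perron--Frobenius theory. They make the recursions homogeneous by inserting the trace of the unknown, and recover the solution from an eigenvector. They leave time-varying equations and error bounds for future work. With constant data, a single eigenvalue decides whether a homogeneous positive system grows or decays. With switching data, the basic question is whether the eigenvalues of the finite compositions still decide this.

For linear systems they do. The Berger--Wang theorem \cite{BergerWang} states that the joint spectral radius of a bounded set of matrices is the supremum of the growth rates of periodic products. Bochi \cite{Bochi} made this quantitative, and Morris \cite{Morris12} proved a version for ergodic switching; see also \cite{Kalinin}. Less is known for nonlinear order-preserving homogeneous maps. Deidda, Guglielmi and Tudisco \cite{DGT} obtained the formula when the maps have eigenvectors in a compact subset of the interior of the cone. Lins and Peperko \cite{LinsPeperko} proved it for bounded equicontinuous families on polyhedral cones, and on general finite-dimensional cones for primitive families, in which every nonzero point can be driven into the interior. Their Question 2.10 asks what happens on non-polyhedral cones without primitivity.

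The semidefinite cone is the case that control theory needs. It is also where the linear theorem lives, through the maps $X\mapsto AXA^\top$. The difficulty lies on its boundary. In a polyhedral cone, every point close to $x$ dominates almost all of $x$, so an orbit that nearly returns can be closed by the order alone. A slightly rotated rank-one matrix dominates no positive multiple of the original one, and this argument breaks down.

Our main finding is that the formula holds on the semidefinite cone for smooth families. The idea is to compose each map with the Riccati operator $Y\mapsto Y-Y(I+Y)^{-1}Y$. The resulting bounded system has a maximal stationary solution. As in classical Riccati theory, maximality prevents its linearization from being exponentially unstable. For all but finitely many values of a scaling parameter the linearization is exponentially stable, and the orbit can then be closed.

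The paper makes two contributions.
\begin{enumerate}
\item For order-preserving homogeneous maps on the semidefinite cone that are uniformly $C^{1,\beta}$ in the sense of Definition \ref{def:smooth}, periodic switching determines the growth rate. We prove this for ergodic switching (Theorem \ref{thm:erg}) and for arbitrary switching (Theorem \ref{thm:BW}). As a consequence, the joint spectral radius is continuous at such families.
\item For Lipschitz maps on this cone, we prove an explicit and sharp H\"older bound for the spectral radius (Theorem \ref{thm:holder}). Continuity of the cone spectral radius in finite dimensions was a question of Lemmens and Nussbaum \cite{LNpaper}, recently settled by Lu and Zhang \cite{LuZhang}. Our bound is a quantitative form of it for this class of maps.
\end{enumerate}
We make no claim about the Berger--Wang formula for nonsmooth families or for arbitrary cones.

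Section \ref{sec:prelim} fixes the setting. Section \ref{sec:switch} treats switched systems, Section \ref{sec:error} gives the error bound, and Section \ref{sec:ricc} applies the results to Lyapunov and Riccati maps. Two standard ergodic lemmas are proved in the Appendix.

\emph{Notations:} $\mathbb{S}^n$ is the space of real symmetric $n\times n$ matrices with the spectral norm $\|\cdot\|$. The positive semidefinite cone is $\Sn$, and $\preceq$ is its order. The Euclidean norm is $|\cdot|$. For a sequence of maps $(G_j)$ and $i<j$, we write $G_{j,i}=G_{j-1}\circ\cdots\circ G_i$, and $G_{i,i}$ is the identity.

\section{Preliminaries on Positive Systems and Growth Rates}\label{sec:prelim}

\begin{definition}[Order-preserving homogeneous maps]
Let $\cH$ be the set of continuous maps $F:\Sn\to\Sn$ such that $F(tX)=tF(X)$ for $t\ge0$, and $F(X)\preceq F(Y)$ whenever $0\preceq X\preceq Y$. Norms and distances of such maps are taken in the supremum norm over $\{X\in\Sn:\|X\|\le1\}$. In particular, $\|F\|=\|F(I)\|$. The \emph{cone spectral radius} is $\rho(F)=\lim_k\|F^k\|^{1/k}$.
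\end{definition}

Note that $\rho(F)\le\|F\|$, and that $F(X)\succeq\gamma X$ for some $X\in\Sn\setminus\{0\}$ implies $\rho(F)\ge\gamma$. If a linear map of $\mathbb{S}^n$ preserves $\Sn$, its norm in $\cH$ equals its operator norm.

\begin{definition}[Smooth families]\label{def:smooth}
For $L>0$ and $0<\beta\le1$, let $\cR(L,\beta)$ be the set of $F\in\cH$ that are continuously differentiable on $\Sn\setminus\{0\}$, boundary included, and satisfy
\[
\|DF(X)\|\le L,\qquad \|DF(X)-DF(Y)\|\le L\Big(\frac{\|X-Y\|}{\|X\|}\Big)^{\beta}
\]
for all $X,Y\in\Sn\setminus\{0\}$. A family is \emph{smooth} if it is contained in some $\cR(L,\beta)$.
\end{definition}

By homogeneity, a family is smooth as soon as its derivatives are uniformly bounded and uniformly H\"older on the unit sphere of $\Sn$. Each $F\in\cR(L,\beta)$ is $L$-Lipschitz. Its derivative $DF(X)$ preserves $\Sn$, and $DF(X)[X]=F(X)$. By the Arzel\`a--Ascoli theorem, $\cR(L,\beta)$ is compact, and $DF(X)$ is jointly continuous in $F\in\cR(L,\beta)$ and $X\ne0$.

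\begin{definition}[Growth rates]
For a bounded nonempty family $\Sigma\subset\cH$, let $\Sigma^N$ be the set of compositions of $N$ members of $\Sigma$. The \emph{joint spectral radius} is
\[
\hat\rho(\Sigma)=\lim_{N\to\infty}\sup_{G\in\Sigma^N}\|G\|^{1/N}=\inf_{N\ge1}\sup_{G\in\Sigma^N}\|G\|^{1/N}.
\]
For a bounded stationary ergodic sequence $(G_j)_{j\in\mathbb Z}$ in $\cH$, the \emph{Lyapunov exponent} is the constant
\[
\chi(G)=\lim_{N\to\infty}\tfrac1N\log\|G_{N,0}\|=\lim_{N\to\infty}\tfrac1N\log\|G_{0,-N}\|\in[-\infty,\infty).
\]
Both limits exist almost surely (a.s.) and agree, by Kingman's theorem \cite{Kingman}.
\end{definition}

We use the following known results.

\begin{fct}\label{fact}
Let $F\in\cH$.
\begin{enumerate}
\item[(a)] There is $V\in\Sn\setminus\{0\}$ with $F(V)=\rho(F)V$.
\item[(b)] For each $\gamma>\rho(F)$ there is $U\succ0$ with $F(U)\preceq\gamma U$.
\item[(c)] If $F_k\to F$ in $\cH$, then $\rho(F_k)\to\rho(F)$.
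\item[(d)] If $\Sigma\subset\cH$ is compact, then $\log\hat\rho(\Sigma)$ is the supremum of $\chi(G)$ over all stationary ergodic sequences $(G_j)$ in $\Sigma$.
\end{enumerate}
\end{fct}

\begin{remark}
For (a) and (b), see \cite[Corollary 5.4.2 and Theorem 5.6.1]{LNbook}. Part (c) is from \cite{LuZhang} and is used only in Corollary \ref{cor:cont}. Part (d) is the variational principle for subadditive sequences of upper semicontinuous functions with values in $[-\infty,\infty)$ \cite[Appendix A]{Morris13}, applied to $\log\|G_{N,0}\|$ on the full shift $\Sigma^{\mathbb Z}$.
\end{remark}

\section{Switched positive systems}\label{sec:switch}

\subsection{Ergodic switching}

We first prove the following theorem. For linear maps it is due to Morris \cite{Morris12}.

\begin{theorem}\label{thm:erg}
Let $(F_j)_{j\in\mathbb Z}$ be a stationary ergodic sequence in $\cR(L,\beta)$. Then, almost surely,
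\[
\limsup_{N\to\infty}\rho(F_{N,0})^{1/N}=e^{\chi(F)}.
\]
\end{theorem}

The inequality ``$\le$'' is clear, so we assume $\chi(F)>-\infty$. Consider the Riccati operator
\[
S(Y)=Y-Y(I+Y)^{-1}Y=I-(I+Y)^{-1},\qquad Y\in\Sn .
\]
It is order-preserving, $S(Y)$ has the same range as $Y$, and
\begin{equation}\label{eq:S}
\frac{Y}{1+\|Y\|}\preceq S(Y)\preceq Y,\qquad S(Y)\prec I .
\end{equation}
For a parameter $0<\gamma<e^{\chi(F)}$, we associate with $(F_j)$ the system
\begin{equation}\label{eq:T}
X_{j+1}=T_j(X_j),\qquad T_j(X)=S\big(\gamma^{-1}F_j(X)\big).
\end{equation}
Since $T_j$ is order-preserving and bounded by $I$, the matrices $T_{j,j-k}(I)$ decrease with $k$. Their limit
\[
Z_j=\lim_{k\to\infty}T_{j,j-k}(I)
\]
is a stationary solution of \eqref{eq:T}, which we call the \emph{maximal solution}. Such pullback limits are standard for monotone random systems \cite{Chueshov}; see \cite{Bougerol} for random Riccati recursions. We write $Z_j^\gamma$ when the parameter matters. It decreases as $\gamma$ increases.

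\begin{lemma}\label{lem:nonzero}
Almost surely, $Z_j\ne0$ for all $j$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:pliss} to $(\gamma^{-1}F_j)$, whose exponent is positive. With positive probability there is an orbit $Y_{j+1}=\gamma^{-1}F_j(Y_j)$, $j<0$, with $\|Y_0\|=1$ and $\|Y_{-k}\|\le e^{-ck}$, where $c>0$. If $X\succeq aY_j$ with $0<a\le1$, then \eqref{eq:S} gives
\[
T_j(X)\succeq S(aY_{j+1})\succeq \frac{a}{1+\|Y_{j+1}\|}\,Y_{j+1}.
\]
Starting from $I\succeq Y_{-k}$ and letting $k\to\infty$, we obtain
\[
Z_0\succeq Y_0\prod_{j\le0}(1+\|Y_j\|)^{-1}\ne0 .
\]
Since $Z_0=0$ implies $Z_1=0$, ergodicity shows that $Z_0=0$ has probability $0$ or $1$. It therefore has probability $0$.
\end{proof}

We now linearize \eqref{eq:T} along the maximal solution. Since $DS(Y)[H]=(I+Y)^{-1}H(I+Y)^{-1}$, the derivative $M_j=DT_j(Z_j)$ is
\begin{equation}\label{eq:M}
M_j[H]=\gamma^{-1}(I-Z_{j+1})\,DF_j(Z_j)[H]\,(I-Z_{j+1}).
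\end{equation}
These linear maps preserve $\Sn$ and form a bounded stationary ergodic sequence. For $Z_j+H\in\Sn$, define the remainder $R_j(H)$ by
\[
T_j(Z_j+H)=Z_{j+1}+M_j[H]+R_j(H).
\]
The first-order Taylor remainder of $S$ for an increment $\Delta$ has norm at most $\min(\|\Delta\|^2,2\|\Delta\|)\le 2\|\Delta\|^{1+\beta}$. Together with Definition \ref{def:smooth} and $\|Z_j\|\le1$, this gives
\[
\|R_j(H)\|\le C_0\|Z_j\|^{-\beta}\|H\|^{1+\beta},
\]
where $C_0$ depends only on $L$ and $\gamma$.

Fix a real number $c>\chi(M)$. Lemma \ref{lem:temper} applies to $\varphi_i=1/\|Z_i\|$, because $\|Z_{i+1}\|\le L\|Z_i\|/\gamma$. It also applies to $\varphi_i=\sup_{j\ge i}e^{-c(j-i)}\|M_{j,i}\|$, which is a.s.\ finite and satisfies $\varphi_i\le\max(1,Le^{-c}/\gamma)\varphi_{i+1}$. Hence for each $\varepsilon>0$ there is a.s.\ a random constant $C\ge1$ such that, for all integers $i\le j$,
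\begin{equation}\label{eq:temper}
\|M_{j,i}\|\le Ce^{c(j-i)+\varepsilon|i|},\qquad \|R_i(H)\|\le Ce^{\varepsilon|i|}\|H\|^{1+\beta}.
\end{equation}
If $Z_j+H_j$ solves \eqref{eq:T} from time $i_0$ on, then
\begin{equation}\label{eq:voc}
H_j=M_{j,i_0}[H_{i_0}]+\sum_{i=i_0}^{j-1}M_{j,i+1}[R_i(H_i)].
\end{equation}

The next lemma shows that the maximal solution is not linearly unstable. Its proof adapts the classical argument for instability by the first approximation \cite[Section 5.1]{Henry}.

\begin{lemma}\label{lem:semi}
For every $0<\gamma<e^{\chi(F)}$, we have $\chi(M)\le0$.
\end{lemma}

\begin{proof}
Suppose that $\chi(M)>0$. Choose $a,c,\varepsilon>0$ with
\[
a<\chi(M)<c,\qquad c+2\varepsilon<(1+\beta)a .
\]
By Lemma \ref{lem:pliss}, with positive probability there are $V_j\in\Sn$, $j\le0$, with $V_{j+1}=M_j[V_j]$, $\|V_0\|=1$ and $\|V_j\|\le e^{aj}$. Fix such a realization for which \eqref{eq:temper} also holds.

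For $s>0$ and $k\ge1$, let $Z_j+H_j$ be the solution of \eqref{eq:T} with $H_{-k}=sV_{-k}$. Let $-k<j\le0$, and assume that $\|H_i\|\le2se^{ai}$ for $-k\le i<j$. Then \eqref{eq:temper} and \eqref{eq:voc} give
\[
\|H_j-sV_j\|\le C^2(2s)^{1+\beta}\sum_{i<j}e^{c(j-i)}e^{((1+\beta)a-2\varepsilon)i}
\le C's^{1+\beta}e^{((1+\beta)a-2\varepsilon)j}\le C's^{1+\beta}e^{aj},
\]
where $C'$ does not depend on $j$, $k$ or $s$. Fix $s$ with $C's^\beta\le1/2$. The assumption then holds at time $j$ as well. By induction $\|H_0-sV_0\|\le s/2$, so the largest eigenvalue of $H_0$ is at least $s/2$, for every $k$.

On the other hand, the solution is below $I$ after one step. Hence $H_0\preceq T_{0,-k+1}(I)-Z_0$, and the right-hand side tends to $0$ as $k\to\infty$. This is a contradiction.
\end{proof}

The key step is to make the inequality strict. On the range of $Z_j$, the operator $S$ provides contraction. Transversally to that range, contraction comes from increasing $\gamma$.

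\begin{lemma}\label{lem:strict}
For all but at most $n$ values of $\gamma\in(0,e^{\chi(F)})$, we have $\chi(M)<0$.
\end{lemma}

\begin{proof}
\emph{Step 1: the range of the maximal solution changes only finitely often with $\gamma$.}
Let $W_j^\gamma$ be the range of $Z_j^\gamma$. Then $W^\gamma_{j+1}$ is the range of $F_j(Z_j^\gamma)$. Two matrices in $\Sn$ with the same range are bounded by positive multiples of each other, and so are their images under $F_j$. Thus $W^\gamma_{j+1}$ depends only on $F_j$ and $W_j^\gamma$.

For $\kappa<\gamma$ we have $W_0^\gamma\subseteq W_0^\kappa$, and equality at time $0$ implies equality at time $1$. By ergodicity, either equality holds a.s.\ or the inclusion is a.s.\ strict. Hence any two distinct values of the nonincreasing function $\gamma\mapsto\E\dim W_0^\gamma\in[1,n]$ differ by at least $1$, and it takes at most $n$ values. Apart from at most $n$ exceptions, each $\gamma$ therefore admits some $\kappa\in(0,\gamma)$ with $W_j^\kappa=W_j^\gamma=:W_j$ a.s.\ for all $j$. Fix such a pair, and let $\Pi_j$ be the orthogonal projection onto $W_j^\perp$.

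\emph{Step 2: transversal contraction.}
Let $H,H'\in\Sn$ satisfy $\Pi_jH\Pi_j\preceq\Pi_jH'\Pi_j$. We claim that
\begin{equation}\label{eq:compare}
\Pi_{j+1}M_j^\gamma[H]\,\Pi_{j+1}\preceq\frac\kappa\gamma\,\Pi_{j+1}M_j^\kappa[H']\,\Pi_{j+1}.
\end{equation}
For $\eta>0$, the matrix $H'+\eta I-H$ is positive definite on $W_j^\perp=\ker Z_j^\kappa$. So $H\preceq H'+\eta I+bZ_j^\kappa$ for some $b>0$. Since $Z_j^\gamma\preceq Z_j^\kappa$, we obtain, for $t>0$,
\[
F_j(Z_j^\gamma+tH)\preceq F_j\big(Z_j^\kappa+t(H'+\eta I+bZ_j^\kappa)\big).
\]
The projection $\Pi_{j+1}$ annihilates both $F_j(Z_j^\gamma)$ and $F_j(Z_j^\kappa)=DF_j(Z_j^\kappa)[Z_j^\kappa]$. Multiply by $\Pi_{j+1}$ on both sides, divide by $t$, and let $t\downarrow0$ and then $\eta\downarrow0$. This yields
\[
\Pi_{j+1}DF_j(Z_j^\gamma)[H]\,\Pi_{j+1}\preceq\Pi_{j+1}DF_j(Z_j^\kappa)[H']\,\Pi_{j+1}.
\]
Now \eqref{eq:compare} follows from \eqref{eq:M}, because $\Pi_{j+1}(I-Z_{j+1})=\Pi_{j+1}$ for both parameters. Iterating \eqref{eq:compare} gives, for all $H\in\Sn$,
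\begin{equation}\label{eq:trans}
\big\|\Pi_jM^\gamma_{j,j-k}[H]\,\Pi_j\big\|\le(\kappa/\gamma)^k\,\|M^\kappa_{j,j-k}\|\,\|H\|.
\end{equation}

\emph{Step 3: contraction on the range.}
From now on, $Z_j=Z_j^\gamma$ and $M_j=M_j^\gamma$. Let $\ell_j\in(0,1)$ be the smallest positive eigenvalue of $Z_j$. With $Y=\gamma^{-1}F_j(Z_j)$, formula \eqref{eq:M} gives
\begin{equation}\label{eq:face}
M_j[Z_j]=Y(I+Y)^{-2}=Z_{j+1}(I-Z_{j+1})\preceq e^{-\ell_{j+1}}Z_{j+1}.
\end{equation}

\emph{Step 4: conclusion.}
Choose $0<\varepsilon<\min\{\E\ell_0,\ \log(\gamma/\kappa)\}$, and suppose that $\chi(M)>-\varepsilon$. By Lemma \ref{lem:pliss}, with positive probability there are $V_j\in\Sn$, $j\le0$, with $V_{j+1}=M_j[V_j]$, $\|V_0\|=1$ and $\|V_{-k}\|\le e^{\varepsilon k}$.

Fix $j\le0$, apply \eqref{eq:trans} to $H=V_{j-k}$, and let $k\to\infty$. Lemma \ref{lem:semi} for the parameter $\kappa$ gives $\|M^\kappa_{j,j-k}\|\le e^{o(k)}$ a.s. Hence $\Pi_jV_j\Pi_j=0$. Since $V_j\succeq0$, its range lies in $W_j$, and so $V_j\preceq\ell_j^{-1}\|V_j\|Z_j$. By \eqref{eq:face},
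\[
V_0\preceq\ell_{-k}^{-1}\exp\Big(\varepsilon k-\sum_{i=-k+1}^0\ell_i\Big)Z_0\qquad\text{for all }k\ge1 .
\]
The exponential tends to $0$ a.s.\ by Birkhoff's theorem. By recurrence, $\ell_{-k}^{-1}$ is a.s.\ bounded along a subsequence. Thus $V_0=0$, a contradiction. We conclude that $\chi(M)\le-\varepsilon$.
\end{proof}

It remains to close the orbit. With a negative exponent, this is the contracting case of the closing argument of Katok \cite{Katok}.

\begin{proof}[Proof of Theorem \ref{thm:erg}]
Let $\gamma$ be such that $\chi(M)<0$. Choose $a,\varepsilon>0$ with $\chi(M)<-a$ and $2\varepsilon<\beta a$. Fix a realization for which \eqref{eq:temper} holds with $c=-a$. For $\delta>0$ put
\[
\mathcal B=\{X\in\Sn:\|X-Z_0\|\le\delta\}.
\]
We claim that, if $\delta$ is small enough,
\begin{equation}\label{eq:attract}
\|T_{j,0}(X)-Z_j\|\le2C\delta e^{-aj}\qquad\text{for all }X\in\mathcal B,\ j\ge0 .
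\end{equation}
This is clear for $j=0$. If it holds before time $j$, then \eqref{eq:temper} and \eqref{eq:voc} bound the left-hand side by
\[
C\delta e^{-aj}+C^2e^{a+\varepsilon}(2C\delta)^{1+\beta}e^{-aj}\sum_{i\ge0}e^{(2\varepsilon-\beta a)i}.
\]
This is at most $2C\delta e^{-aj}$ once $\delta$ is below a threshold independent of $j$, which proves the claim. We also take $\delta<\|Z_0\|$, so that $0\notin\mathcal B$.

By Poincar\'e recurrence, the sequence $(Z_N)$ a.s.\ returns infinitely often to every neighborhood of $Z_0$. So there are infinitely many $N$ with $\|Z_N-Z_0\|\le\delta/2$ and $2Ce^{-aN}\le1/2$. For each of them, \eqref{eq:attract} shows that $T_{N,0}$ maps the compact convex set $\mathcal B$ into itself. Brouwer's theorem gives a fixed point $X\ne0$. Since $S(Y)\preceq Y$,
\[
X=T_{N,0}(X)\preceq\gamma^{-N}F_{N,0}(X).
\]
Hence $\rho(F_{N,0})\ge\gamma^N$ for infinitely many $N$. By Lemma \ref{lem:strict}, we may let $\gamma$ increase to $e^{\chi(F)}$ along a sequence.
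\end{proof}

\subsection{Arbitrary switching}

We can now prove the main result.

\begin{theorem}[Nonlinear Berger--Wang formula]\label{thm:BW}
For every nonempty smooth family $\Sigma$ of order-preserving homogeneous maps on $\Sn$,
\[
\hat\rho(\Sigma)=\sup_{N\ge1}\ \sup_{G\in\Sigma^N}\rho(G)^{1/N}=\limsup_{N\to\infty}\ \sup_{G\in\Sigma^N}\rho(G)^{1/N}.
\]
\end{theorem}

\begin{proof}
Since $\rho(G^k)=\rho(G)^k$, the last two expressions are equal and do not exceed $\hat\rho(\Sigma)$. Compositions of a fixed length $N$ are $L^N$-Lipschitz and depend continuously on their factors. So do their norms, and so do their spectral radii, by Theorem \ref{thm:holder} below, whose proof is independent of this section. We may therefore replace $\Sigma$ by its closure, which is a compact subset of $\cR(L,\beta)$.

If $0<\gamma<\hat\rho(\Sigma)$, Fact \ref{fact}(d) gives a stationary ergodic sequence $(F_j)$ in $\Sigma$ with $e^{\chi(F)}>\gamma$. By Theorem \ref{thm:erg}, some $G\in\Sigma^N$ satisfies $\rho(G)^{1/N}>\gamma$.
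\end{proof}

For the maps $X\mapsto AXA^\top$, the norm and the cone spectral radius are the squares of the norm and the spectral radius of $A$. Thus Theorem \ref{thm:BW} contains the theorem of Berger and Wang.

\begin{corollary}\label{cor:cont}
The following hold.
\begin{enumerate}
\item[(i)] If $\Sigma$ is smooth and the families $\Sigma_k\subset\cH$ converge to $\Sigma$ in Hausdorff distance, then $\hat\rho(\Sigma_k)\to\hat\rho(\Sigma)$. The families $\Sigma_k$ need not be smooth.
\item[(ii)] For each $\varepsilon>0$ there is $N_0=N_0(n,L,\beta,\varepsilon)$ with the following property. Every nonempty $\Sigma\subset\cR(L,\beta)$ has a composition $G\in\Sigma^N$ with $N\le N_0$ and $\rho(G)^{1/N}\ge\hat\rho(\Sigma)-\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) As $\Sigma$ is uniformly Lipschitz, $\Sigma_k^N\to\Sigma^N$ for each $N$. The infimum formula for $\hat\rho$ gives $\limsup_k\hat\rho(\Sigma_k)\le\hat\rho(\Sigma)$. Each $G\in\Sigma^N$ is a limit of maps $G_k\in\Sigma_k^N$, and Fact \ref{fact}(c) gives
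\[
\hat\rho(\Sigma_k)\ge\rho(G_k)^{1/N}\to\rho(G)^{1/N}.
\]
Theorem \ref{thm:BW} completes the proof.

(ii) Suppose that $\Sigma_k$ violates the statement with $N_0=k$. By compactness of $\cR(L,\beta)$, a subsequence converges to a smooth family $\Sigma$. Choose $G\in\Sigma^N$ with $\rho(G)^{1/N}>\hat\rho(\Sigma)-\varepsilon$. By (i) and its proof, $\rho(G_k)^{1/N}>\hat\rho(\Sigma_k)-\varepsilon$ for large $k$ in the subsequence, a contradiction.
\end{proof}

\subsection{Discussion}

The argument has four steps.
\begin{enumerate}
\item[a)] Compose the system with a Riccati operator and take the maximal stationary solution. It is nonzero when $\gamma$ is below the growth rate.
\item[b)] Use maximality to exclude a positive exponent of the linearization.
\item[c)] Move $\gamma$ without changing the range of the solution, which makes the exponent negative.
\item[d)] Close the attracting orbit by a fixed-point theorem.
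\end{enumerate}
H\"older continuity of the derivative enters in b) and d).

The results carry over to some other cones. Let $\mathcal V\subseteq\mathbb S^n$ be a subspace containing $I$, and suppose that $\mathcal K=\mathcal V\cap\Sn$ is self-dual in $\mathcal V$ for the trace inner product. The orthogonal projection $\pi$ onto $\mathcal V$ then maps $\Sn$ into $\mathcal K$ and preserves the trace. A smooth family on $\mathcal K$ therefore extends, through $F\mapsto F\circ\pi$, to a smooth family on $\Sn$ whose compositions have the same norms and spectral radii. So Theorems \ref{thm:erg} and \ref{thm:BW} hold on $\mathcal K$. This covers products of semidefinite cones, which arise for coupled Riccati equations. It also covers complex Hermitian cones and Lorentz cones.

\section{Error bounds for the spectral radius}\label{sec:error}

This section needs only Lipschitz continuity. For linear maps on $\mathbb S^n$, Elsner's inequality \cite{Elsner} gives H\"older continuity of the spectral radius with exponent $2/(n(n+1))$. Preservation of order improves this exponent for $n\ge3$, and makes linearity unnecessary.

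\begin{theorem}\label{thm:holder}
If $F,G\in\cH$ are $L$-Lipschitz, then
\[
|\rho(F)-\rho(G)|\le5\,L^{1-\frac1{2n-1}}\,\|F-G\|^{\frac1{2n-1}} .
\]
The exponent $1/(2n-1)$ cannot be increased, even for linear maps.
\end{theorem}

\begin{proof}
Put $\varepsilon=\|F-G\|$. We may assume that $\rho(F)>\rho(G)$. Let $\gamma>\rho(G)$. By Fact \ref{fact}, there are $V\succeq0$ and $U\succ0$ with
\[
\tr V=1,\qquad F(V)=\rho(F)V,\qquad G(U)\preceq\gamma U .
\]
Choose an orthonormal basis in which $U={\rm diag}(u_1,\dots,u_n)$ with $u_1\ge\dots\ge u_n$. Fix $\theta\in(0,1)$.

\emph{Step 1: choice of a scale.}
Let $\tau_j=\sum_{l\ge j}V_{ll}$ and $\tau_{n+1}=0$. Let $i$ be the smallest index with $\tau_{i+1}\le\theta^2V_{ii}$. For $j<i$ we have $\tau_j\le(1+\theta^{-2})\tau_{j+1}$. Also $\tau_i\le2V_{ii}$, and $\tau_i=V_{ii}$ if $i=n$. As $\tau_1=1$, it follows that
\begin{equation}\label{eq:Vii}
V_{ii}\ge(\theta^2/2)^{n-1}.
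\end{equation}
Define $\mu>0$ by $\mu=\theta(u_i+\mu)$. Let $t>0$ be minimal with $V\preceq t(U+\mu I)$, and put $\delta=t\mu$. Then $\delta=\theta t(u_i+\mu)\ge\theta V_{ii}$. By minimality of $t$, there is a vector $x$ with
\[
Vx=t(U+\mu I)x,\qquad x^\top Vx=1 .
\]

\emph{Step 2: the vector $x$ is short.}
From $t\,x^\top(U+\mu I)x=1$ we get
\[
\sum_{j\le i}x_j^2\le\frac1{t(u_i+\mu)}=\frac\theta\delta .
\]
For $j>i$, the Cauchy--Schwarz inequality gives $\delta|x_j|\le|(Vx)_j|\le V_{jj}^{1/2}$. Hence
\[
\sum_{j>i}x_j^2\le\frac{\tau_{i+1}}{\delta^2}\le\frac{\theta^2V_{ii}}{\delta^2}\le\frac\theta\delta .
\]
Thus $|x|^2\le2\theta/\delta$.

\emph{Step 3: comparison.}
By order preservation and the Lipschitz bound,
\[
\rho(F)V\preceq G(V)+\varepsilon I\preceq G(tU+\delta I)+\varepsilon I\preceq\gamma tU+(L\delta+\varepsilon)I .
\]
Evaluate this at $x$, and use $t\,x^\top Ux\le1$, $\delta\ge\theta V_{ii}$ and \eqref{eq:Vii}:
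\[
\rho(F)-\gamma\le(L\delta+\varepsilon)\frac{2\theta}\delta\le2L\theta+2\varepsilon\,(2/\theta^2)^{n-1}.
\]
Let $\gamma\downarrow\rho(G)$, and set $q=(\varepsilon/L)^{1/(2n-1)}$. If $\sqrt2\,q<1$, the choice $\theta=\sqrt2\,q$ gives the bound $(2\sqrt2+2)Lq\le5Lq$. Otherwise $\rho(F)\le L\le\sqrt2\,Lq$.

\emph{Step 4: sharpness.}
Let $A$ be the upper triangular Jordan block with eigenvalue $1$, and let $C=(1,0,\dots,0)$. Consider
\[
G(X)=A^\top XA,\qquad F(X)=G(X)+\alpha\tr(X)C^\top C,\qquad 0<\alpha\le1,
\]
where $F$ is the Lyapunov map of \cite{WuLin}. Then $\rho(G)=1$ and $\|F-G\|=n\alpha$. Put $\lambda=\rho(F)\ge1$, and take $V\succeq0$ with $F(V)=\lambda V$ and $\tr V=1$. Iterating this equation and taking traces gives
\[
1\ge\alpha\sum_{k\ge0}\frac{|CA^k|^2}{\lambda^{k+1}}\ge\alpha\sum_{k\ge0}\frac{\binom k{n-1}^2}{\lambda^{k+1}}\ge\alpha\sum_{k\ge0}\frac{\binom k{2n-2}}{\lambda^{k+1}}=\frac{\alpha}{(\lambda-1)^{2n-1}} .
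\]
Hence $\rho(F)-\rho(G)\ge\alpha^{1/(2n-1)}$.
\end{proof}

\section{Switched Lyapunov and Riccati equations}\label{sec:ricc}

Fix $\alpha>0$ and a finite set of modes. Each mode $\sigma$ has matrices $A$, $B$, $C$, $A_1,\dots,A_p$ and $R\succ0$; we suppress their dependence on $\sigma$. Set $F_\sigma(0)=0$ and, for $X\ne0$,
\begin{equation}\label{eq:Ric}
\begin{aligned}
F_\sigma(X)={}&A^\top XA+\sum_{i=1}^pA_i^\top XA_i+\alpha\tr(X)C^\top C\\
&-A^\top XB\big(\alpha\tr(X)R+B^\top XB\big)^{-1}B^\top XA .
\end{aligned}
\end{equation}
For $p=0$ this is the homogenized Riccati map of \cite{WuLin}, and if also $B=0$ it is their Lyapunov map.

These maps have a direct meaning in stochastic control. Consider
\begin{equation}\label{eq:stoch}
x_{k+1}=Ax_k+Bu_k+\sum_{i=1}^pw_{k,i}A_ix_k+\sqrt\alpha\;\Xi_k\begin{bmatrix}Cx_k\\R^{1/2}u_k\end{bmatrix},
\end{equation}
with the matrices of mode $\sigma_k$ at time $k$. All the scalars $w_{k,i}$ and all entries of the matrices $\Xi_k$ are independent, with mean $0$ and variance $1$. The mode sequence is deterministic and known to the controller, and $u_k$ may depend on $x_0,\dots,x_k$. Since $\E[\Xi_k^\top X\Xi_k]=\tr(X)I$, completing the square gives
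\[
x^\top F_{\sigma_k}(X)x=\min_u\ \E\big[x_{k+1}^\top Xx_{k+1}\mid x_k=x,\ u_k=u\big].
\]
This shows that $F_\sigma\in\cH$. By dynamic programming, the optimal terminal second moment is
\[
J_N(\sigma):=\max_{|x_0|=1}\ \min_u\ \E|x_N|^2=\|F_{\sigma_0}\circ\dots\circ F_{\sigma_{N-1}}\| .
\]
For a single mode, optimal mean-square rates were related to nonlinear matrix eigenvalue problems in \cite{JiaNiWang}.

\begin{corollary}\label{cor:ric}
For the system \eqref{eq:stoch},
\[
\lim_{N\to\infty}\ \max_\sigma J_N(\sigma)^{1/N}=\sup_{\sigma\ {\rm periodic}}\ \lim_{N\to\infty}J_N(\sigma)^{1/N}.
\]
This number depends continuously on the system matrices. It is less than $1$ if and only if there are $c>0$ and $\lambda<1$ such that $J_N(\sigma)\le c\lambda^N$ for all $N$ and all mode sequences.
\end{corollary}

\begin{proof}
The matrix inverted in \eqref{eq:Ric} is positive definite on $\Sn\setminus\{0\}$. So each $F_\sigma$ is real analytic near the unit sphere of $\Sn$, and the finite family $\{F_\sigma\}$ is smooth. The left-hand side is its joint spectral radius. If $\sigma$ has period $m$, the inner limit on the right is $\rho(F_{\sigma_0}\circ\dots\circ F_{\sigma_{m-1}})^{1/m}$. The equality and the continuity now follow from Theorem \ref{thm:BW} and Corollary \ref{cor:cont}. The last statement follows from the definition of $\hat\rho$.
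\end{proof}

\begin{remark}
Corollary \ref{cor:ric} assumes neither controllability nor observability, and it is not covered by the primitive case in \cite{LinsPeperko}. For example, if $C=0$ and $p=0$ in every mode, the maps \eqref{eq:Ric} never increase rank. For $n\ge2$, the family is then not primitive.
\end{remark}

\section{Conclusion}

For smooth order-preserving homogeneous maps on the semidefinite cone, the Perron--Frobenius eigenvalues of finite compositions determine the growth rate under ergodic and under arbitrary switching. For Lipschitz maps on this cone, each such eigenvalue obeys a sharp H\"older error bound. We do not know whether Theorem \ref{thm:BW} extends to all uniformly Lipschitz families, or to smooth families on every finite-dimensional cone. It would also be useful to have an explicit value of $N_0$ in Corollary \ref{cor:cont}.

\section*{Appendix}

The first lemma combines the counting argument of Pliss \cite{Pliss} with compactness.

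\begin{lemma}\label{lem:pliss}
Let $(G_j)_{j\in\mathbb Z}$ be a bounded stationary ergodic sequence in $\cH$, and let $c<\chi(G)$ be real. With positive probability, there are $V_j\in\Sn$, $j\le0$, such that
\[
V_{j+1}=G_j(V_j)\quad(j<0),\qquad\|V_0\|=1,\qquad\|V_{-k}\|\le e^{-ck}\quad(k\ge0).
\]
\end{lemma}

\begin{proof}
Let $E_m$ be the event that such matrices exist for $-m\le j\le0$. This is a closed condition on $(G_{-m},\dots,G_{-1})$, and $E_{m+1}\subseteq E_m$. Put $a_j=\log\|G_{j,0}(I)\|-cj$. There is a constant $b>0$ with $a_{j+1}\le a_j+b$, and $a_N/N\to\chi(G)-c$ a.s.

Call $j$ a record if $a_j\ge a_i$ for all $0\le i\le j$. The running maximum of $(a_j)$ grows only at records, and by at most $b$ each time. So there are at least $a_N/b$ records up to time $N$. If $j\ge m$ is a record, the matrices
\[
V_{-k}=G_{j-k,0}(I)/\|G_{j,0}(I)\|,\qquad 0\le k\le m,
\]
show that the sequence shifted by $j$ lies in $E_m$. By Birkhoff's theorem, $\mathbb P(E_m)\ge(\chi(G)-c)/b$ for every $m$. Hence $\bigcap_mE_m$ has positive probability. On this event, a diagonal subsequence of the finite orbits converges to the required infinite one.
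\end{proof}

\begin{lemma}\label{lem:temper}
Let $(\varphi_j)_{j\in\mathbb Z}$ be a stationary ergodic sequence in $(0,\infty)$ with $\varphi_j\le b\,\varphi_{j+1}$ for a constant $b\ge1$. Then, almost surely, $\sup_j\varphi_je^{-\varepsilon|j|}<\infty$ for every $\varepsilon>0$.
\end{lemma}

\begin{proof}
Choose $r$ with $\mathbb P(\varphi_0\le r)>0$. By Birkhoff's theorem, the times $i$ with $\varphi_i\le r$ have a positive density in both time directions. So the first such time after $j$ is $j+o(|j|)$ as $|j|\to\infty$. Therefore $\varphi_j\le r\,b^{o(|j|)}$.
\end{proof}

\end{document}
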